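\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{problemA}{Problem (P1)}
\newtheorem*{problemB}{Problem (P2)}
\newcommand{\one}{\mathds{1}}

\begin{document}
\title{Social Optima in Linear Quadratic Graphon Field Control:\\ A Short Proof via Completion of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-12mm}
\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.}
This paper considers a finite horizon linear quadratic social control problem for $N$ scalar agents on a weighted graph, with deterministic initial states and correlated Brownian noises. Xu, Gou and Huang designed decentralized strategies from a limit graphon system. They proved these strategies asymptotically social optimal when the graphs converge in operator norm, the initial states converge in $L^2$, and the noises converge to a Wiener process of finite rank. We give a short, self-contained proof of their theorem under the same assumptions. Completing the square in the $N$-agent problem expresses the optimality gap as one squared norm, which is then bounded by Gronwall's inequality. No infinite dimensional control problem is solved, and the optimal trajectory is never estimated. The proof also shows that the gap per agent is at most a constant times the sum of the squared approximation errors.
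\end{minipage}
\end{center}

\section{Introduction}
\qquad In a social optima problem, many weakly coupled agents cooperate to minimize the sum of their costs. For linear quadratic (LQ) mean field models, asymptotically optimal decentralized strategies have been obtained by a fixed-point method \cite{HCM} and by passing to the limit in the $N$-agent problem \cite{WZZ,HY}. In particular, Huang and Yang \cite{HY} obtained an optimality loss of order $1/N$ per agent.

Graphons \cite{Lovasz} extend such models to heterogeneous interactions. Gao and Caines \cite{GC1} approximated deterministic LQ problems on large networks by graphon problems. The reduction of the Riccati equation to one equation for each eigenvalue of the coupling is due to Gao and Caines \cite{GC2} for graphons and to Gao and Mahajan \cite{GM} for finite graphs. Dunyak and Caines \cite{DC} allowed correlated noises and proved that optimal states and values converge to those of the graphon system. Recently, Chen and Shi \cite{CS} obtained approximately optimal decentralized controls for a different noise model, with idiosyncratic and common noises, through propagation of chaos for forward-backward equations.

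The present paper concerns the main theorem of Xu, Gou and Huang \cite[Th.~5.1]{XGH}. It states that certain strategies, which use only the limits of the graph, the initial states and the noise, are asymptotically social optimal when these three data converge (Assumptions \ref{A1} and \ref{A2} below). The proof in \cite{XGH}, the only one known to us, relaxes the $N$-agent problem to a control problem in $L^2[0,1]$, solves it by infinite dimensional LQ theory, and shows that the solution is a step function. Six lemmas, together with a convergence theorem for Riccati equations from \cite{GC1}, then show that the optimal and the decentralized states and controls have a common limit. Finally, the two costs are compared term by term.

Our proof is shorter for three reasons. Firstly, it does not compare two costs. The gap is exactly the squared distance between the decentralized control and the optimal feedback evaluated \emph{along the decentralized state}, so the optimal state and control need no estimates. Secondly, the Riccati solution is a scalar function applied to the graphon operator, and Gronwall's inequality shows that it is Lipschitz in that operator. Thirdly, the state error matters only after multiplication by the adjacency operator, which annihilates the error made in averaging over cells. Hence no approximation by step functions is needed. As by-products, we obtain a quadratic error bound and can weaken the assumption on the noise.

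The model and the strategies are those of \cite{XGH}, but no result of that paper is used. Completion of squares is classical \cite[Ch.~6]{YZ}, and the scalar Riccati equations come from \cite{GC2,GM,XGH}. The idea of combining a cost identity with a Riccati perturbation bound to get a loss quadratic in the model error is known from certainty equivalent control; see Mania, Tu and Recht \cite{MTR}. Our contribution is to reduce the theorem of \cite{XGH} to these tools.

Section 2 collects two elementary preliminaries, and Section 3 formulates the problem. Section 4 proves the cost identity and obtains the centralized control. Section 5 proves asymptotic optimality, and Section 6 concludes.

\medskip\noindent
\emph{Notation}: $H=L^2[0,1]$ has inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and identity operator $I$. For an $H$-valued process $w$ we write $\|w\|_*^2=E\int_0^T\|w_t\|^2dt$. The letter $C$ denotes constants that may change from line to line and do not depend on $N$, $t$ or the graph.

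\section{Preliminaries}
\subsection{Graphons and step functions}
\qquad A graphon is a symmetric measurable function $M:[0,1]^2\to[-1,1]$, which we identify with the operator $(M\phi)(\alpha)=\int_0^1M(\alpha,\beta)\phi(\beta)d\beta$. This operator is self-adjoint and has Hilbert--Schmidt norm at most $1$. By the spectral theorem for compact operators, it belongs to
$$
\mathcal D=\{S: S\text{ is self-adjoint on }H,\ \|S\|_{op}\le1,\ \text{and } H\text{ has an orthonormal basis of eigenvectors of }S\}.
$$
Let $P_1,\dots,P_N$ be the uniform partition of $[0,1]$ into intervals. For $v\in\mathbb R^N$ put $v^{[N]}=\sum_iv^i\one_{P_i}$, so that $\|v^{[N]}\|^2=\frac1N\sum_i|v^i|^2$. These step functions form an $N$-dimensional subspace $H_N$, and the orthogonal projection onto it is $\Upsilon_N\phi=N\sum_i\langle\phi,\one_{P_i}\rangle\one_{P_i}$. A symmetric matrix $M_N=[m_{ij}]$ with entries in $[-1,1]$ defines the graphon $M^{[N]}$ equal to $m_{ij}$ on $P_i\times P_j$. Directly from the definitions,
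\begin{equation}\label{step}
M^{[N]}v^{[N]}=\big(\tfrac1NM_Nv\big)^{[N]},\qquad M^{[N]}(I-\Upsilon_N)=0.
\end{equation}

\subsection{Linear equations with additive noise}\label{linear}
\qquad Let $t\mapsto L_t$ be a norm continuous family of operators on $H$ with $\|L_t\|_{op}\le c$, and let $h$ be a continuous $H$-valued process. Picard iteration, path by path, shows that $w_t=h_t+\int_0^tL_sw_s\,ds$ has a unique continuous solution, which is adapted to the filtration of $h$. Gronwall's inequality gives $\|w_t\|\le\|h_t\|+ce^{cT}\int_0^t\|h_s\|ds$, and hence
\begin{equation}\label{gronwall}
\|w\|_*\le(1+cTe^{cT})\|h\|_*.
\end{equation}

\section{Problem Formulation}
\qquad Let $\widetilde W=(\widetilde W^1,\dots,\widetilde W^N)^T$ be a Brownian motion with a nonnegative definite correlation matrix $Q_N=[\rho_{ij}]$, and let $(\mathcal F_t)$ be its completed filtration. Agent $i$ starts from a deterministic $x_0^i\in\mathbb R$, and its state and cost are
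\begin{gather*}
dx_t^i=\Big[Ax_t^i+Bu_t^i+\frac bN\sum_{j=1}^Nm_{ij}x_t^j\Big]dt+\sigma d\widetilde W_t^i,\\
J^i(\mathbf u)=\frac12E\int_0^T\Big[Q\Big(x_t^i-\frac\Gamma N\sum_{j=1}^Nm_{ij}x_t^j\Big)^2+R(u_t^i)^2\Big]dt+\frac12Q_TE|x_T^i|^2.
\end{gather*}
Here $A,B,b,\sigma,\Gamma\in\mathbb R$, $Q,Q_T\ge0$ and $R>0$. The social cost is $J^N_{soc}=\sum_iJ^i$. The centralized control set $\mathcal U_c$ consists of all $(\mathcal F_t)$-progressively measurable $\mathbf u=(u^1,\dots,u^N)$ with $E\int_0^T|\mathbf u_t|^2dt<\infty$. By \eqref{step}, the $H_N$-valued processes $x^{[N]}$ and $u^{[N]}$ satisfy
\begin{gather}
dx_t^{[N]}=\big[(AI+bM^{[N]})x_t^{[N]}+Bu_t^{[N]}\big]dt+\sigma d\widetilde W_t^{[N]},\label{state}\\
\frac1NJ^N_{soc}(\mathbf u)=\frac Q2\|(I-\Gamma M^{[N]})x^{[N]}\|_*^2+\frac R2\|u^{[N]}\|_*^2+\frac{Q_T}2E\|x_T^{[N]}\|^2.\label{cost}
\end{gather}
For $\mathbf u\in\mathcal U_c$, \eqref{gronwall} gives $\|x^{[N]}\|_*<\infty$.

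Let $\lambda_j^{Q_N}$, $1\le j\le d_N$, be the nonzero eigenvalues of $Q_N$, with orthonormal eigenvectors $v_j^{Q_N}$. The processes $W^j=(\lambda_j^{Q_N})^{-1/2}(v_j^{Q_N})^T\widetilde W$ are independent standard Brownian motions, and the component of $\widetilde W$ in $\ker Q_N$ vanishes. Thus
$$
\widetilde W_t^{[N]}=\sum_{j=1}^{d_N}g_j^NW_t^j,\qquad g_j^N=\sqrt{\lambda_j^{Q_N}}\,(v_j^{Q_N})^{[N]},
$$
where the $g_j^N$ are orthogonal and $\|g_j^N\|^2=\lambda_j^{Q_N}/N$. Fix an integer $d$ with $0\le d\le d_N$. As in \cite{XGH}, the decentralized control set $\mathcal U_{sd}$ consists of those $\mathbf u\in\mathcal U_c$ for which each $u^i$ is progressively measurable for the completed filtration generated by $x^i,W^1,\dots,W^d$.

\begin{problemA}
Minimize $J^N_{soc}$ over $\mathcal U_c$.
\end{problemA}
\begin{problemB}
Find $\hat{\mathbf u}\in\mathcal U_{sd}$ such that $\frac1NJ^N_{soc}(\hat{\mathbf u})-\frac1N\inf_{\mathcal U_c}J^N_{soc}\to0$ as $N\to\infty$.
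\end{problemB}

\section{Optimal centralized control}
\qquad Put $\kappa=2B^2/R$. For $\lambda\in[-1,1]$ consider the scalar Riccati equation
\begin{equation}\label{riccati}
-\dot p_t(\lambda)=2(A+b\lambda)p_t(\lambda)-\kappa p_t(\lambda)^2+\frac Q2(1-\Gamma\lambda)^2,\qquad p_T(\lambda)=\frac{Q_T}2.
\end{equation}
For $S\in\mathcal D$, let $p_t(S)$ be the self-adjoint operator that multiplies each eigenvector of $S$ with eigenvalue $\lambda$ by $p_t(\lambda)$.

\begin{lemma}\label{lemR}
Equation \eqref{riccati} has a unique solution on $[0,T]$, and $0\le p_t(\lambda)\le C$. For $S,S'\in\mathcal D$,
\begin{gather}
p_t(S)=\frac{Q_T}2I+\int_t^TF(S,p_s(S))\,ds,\qquad F(S,P)=2(AI+bS)P-\kappa P^2+\frac Q2(I-\Gamma S)^2,\label{opriccati}\\
\|p_t(S)-p_t(S')\|_{op}\le C\|S-S'\|_{op},\label{lip}
\end{gather}
and $t\mapsto p_t(S)$ is continuously differentiable in operator norm.
\end{lemma}
\begin{proof}
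The local solution of \eqref{riccati} solves a linear backward equation with coefficient $2(A+b\lambda)-\kappa p_t(\lambda)$, nonnegative source and nonnegative terminal value. So it is nonnegative. Dropping $-\kappa p^2$ and applying Gronwall's inequality gives $p_t(\lambda)\le C$ uniformly in $\lambda$. Hence the solution is global and $|\dot p_t(\lambda)|\le C$.

It follows that $p_t(S)$ is bounded by $C$ and Lipschitz in $t$ in operator norm. The two sides of \eqref{opriccati} are then bounded operators that agree on an eigenbasis of $S$. This proves \eqref{opriccati} and the differentiability. Since $XY-X'Y'=(X-X')Y+X'(Y-Y')$, the polynomial $F$ is Lipschitz on bounded sets of operators. Therefore
$$
\|p_t(S)-p_t(S')\|_{op}\le C\|S-S'\|_{op}+C\int_t^T\|p_s(S)-p_s(S')\|_{op}\,ds,
$$
and Gronwall's inequality gives \eqref{lip}.
\end{proof}

Write $\Pi_t^{[N]}=p_t(M^{[N]})=p_t(0)I+K_t^{[N]}$. Taking $S=\lambda I$ and $S'=0$ in \eqref{lip} gives $|p_t(\lambda)-p_t(0)|\le C|\lambda|$. Expanding $\phi\in H$ in an eigenbasis of $M^{[N]}$, we obtain the first of the two relations
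\begin{equation}\label{K}
\|K_t^{[N]}\phi\|\le C\|M^{[N]}\phi\|,\qquad \Upsilon_NK_t^{[N]}=K_t^{[N]}.
\end{equation}
The first relation and \eqref{step} give $K_t^{[N]}(I-\Upsilon_N)=0$, and the second follows by taking adjoints. In particular, $\Pi_t^{[N]}$ maps $H_N$ into itself.

\begin{proposition}\label{propgap}
The feedback $u_t^{[N]}=-\frac{2B}R\Pi_t^{[N]}x_t^{[N]}$ solves Problem (P1). Moreover, for every $\mathbf u\in\mathcal U_c$ with state $x$,
\begin{equation}\label{gap}
\frac1NJ^N_{soc}(\mathbf u)-\frac1N\inf_{\mathcal U_c}J^N_{soc}=\frac R2\Big\|u^{[N]}+\frac{2B}R\Pi^{[N]}x^{[N]}\Big\|_*^2.
\end{equation}
\end{proposition}
\begin{proof}
We omit the superscript $[N]$ on $x$, $u$ and $\Pi$. Apply It\^o's formula to $\langle\Pi_tx_t,x_t\rangle$ in the finite dimensional space $H_N$. The second order term $c_t=\sigma^2\sum_j\langle\Pi_tg_j^N,g_j^N\rangle$ does not depend on $\mathbf u$. By \eqref{state} and \eqref{opriccati}, the rest of the drift is
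\begin{align*}
&-\langle F(M^{[N]},\Pi_t)x_t,x_t\rangle+2\langle\Pi_tx_t,(AI+bM^{[N]})x_t+Bu_t\rangle\\
&\qquad=\kappa\|\Pi_tx_t\|^2+2B\langle\Pi_tx_t,u_t\rangle-\frac Q2\|(I-\Gamma M^{[N]})x_t\|^2\\
&\qquad=\frac R2\Big\|u_t+\frac{2B}R\Pi_tx_t\Big\|^2-\frac R2\|u_t\|^2-\frac Q2\|(I-\Gamma M^{[N]})x_t\|^2.
\end{align*}
The stochastic integral has mean zero because $\|x\|_*<\infty$. Integrating and using $\Pi_T=\frac{Q_T}2I$ and \eqref{cost}, we get
$$
\frac1NJ^N_{soc}(\mathbf u)=\langle\Pi_0x_0,x_0\rangle+\int_0^Tc_t\,dt+\frac R2\Big\|u+\frac{2B}R\Pi x\Big\|_*^2.
$$
The stated feedback turns \eqref{state} into a linear equation in $H_N$, so it defines a control in $\mathcal U_c$ by Section \ref{linear}. This control makes the last term zero, which proves both claims.
\end{proof}

\section{Asymptotically optimal decentralized controls}
\qquad The agents are given a graphon $M$ and functions $x_0,g_1,\dots,g_d\in H$, none of which depends on $N$. We set $g_j=0$ for $j>d$. The hypotheses of \cite{XGH} are the following; there $g_j=\sqrt{\lambda_j^Q}f_j^Q$, where $(\lambda_j^Q,f_j^Q)$ are the eigenpairs of the covariance of the limit noise.

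\begin{assumption}\label{A1}
$\|M^{[N]}-M\|_{op}\to0$ and $\|x_0^{[N]}-x_0\|\to0$ as $N\to\infty$.
\end{assumption}
\begin{assumption}\label{A2}
$\sum_{j=1}^d\|g_j^N-g_j\|^2\to0$ and $\sum_{j=d+1}^{d_N}\|g_j^N\|^2=\frac1N\sum_{j=d+1}^{d_N}\lambda_j^{Q_N}\to0$ as $N\to\infty$.
\end{assumption}

From now on, $C$ may also depend on $\|x_0\|$ and $\sum_j\|g_j\|^2$. Write $p_t(M)=p_t(0)I+K_t$ and $a_t=A-\kappa p_t(0)$, and define the auxiliary state by
\begin{equation}\label{y}
\tilde y_t=x_0+\int_0^t(a_sI+bM-\kappa K_s)\tilde y_s\,ds+\sigma\sum_{j=1}^dg_jW_t^j.
\end{equation}
By Lemma \ref{lemR} and Section \ref{linear}, $\tilde y$ is continuous, is adapted to $W^1,\dots,W^d$, and satisfies $\|\tilde y\|_*\le C$. The strategy of agent $i$ is
\begin{equation}\label{uhat}
\hat u_t^i=-\frac{2B}R\Big[p_t(0)\hat x_t^i+N\langle\one_{P_i},K_t\tilde y_t\rangle\Big],\quad\text{that is,}\quad
\hat u_t^{[N]}=-\frac{2B}R\Big[p_t(0)\hat x_t^{[N]}+\Upsilon_NK_t\tilde y_t\Big].
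\end{equation}
The closed-loop equation is
\begin{equation}\label{xhat}
\hat x_t^{[N]}=x_0^{[N]}+\int_0^t\big[(a_sI+bM^{[N]})\hat x_s^{[N]}-\kappa\Upsilon_NK_s\tilde y_s\big]ds+\sigma\sum_{j=1}^{d_N}g_j^NW_t^j.
\end{equation}
By Section \ref{linear} again, it has a unique continuous adapted solution in $H_N$, and $\|\hat x^{[N]}\|_*<\infty$. Since $\hat u_t^i$ is a continuous linear function of $(\hat x_t^i,\tilde y_t)$ with coefficients continuous in $t$, we have $\hat{\mathbf u}\in\mathcal U_{sd}$.

\begin{remark}
These are exactly the strategies of \cite{XGH}. If $(\lambda_l^M,f_l^M)$ are the orthonormal eigenpairs of $M$ with $\lambda_l^M\neq0$, then $p_t(0)$ and $p_t(\lambda_l^M)$ are the functions called $\Pi_t^\bot$ and $\bar\Pi_t^l$ there, and
$$
K_t\tilde y_t=\sum_l(\bar\Pi_t^l-\Pi_t^\bot)\langle\tilde y_t,f_l^M\rangle f_l^M.
$$
By \eqref{opriccati}, $p_t(M)$ solves their operator Riccati equation, and \eqref{y} is their auxiliary state equation. The sum may be finite or infinite.
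\end{remark}

\begin{theorem}\label{main}
For every $N$ with $d_N\ge d$, the strategies \eqref{uhat} satisfy
$$
0\le\frac1NJ^N_{soc}(\hat{\mathbf u})-\frac1N\inf_{\mathcal U_c}J^N_{soc}\le C\varepsilon_N,
$$
where
$$
\varepsilon_N=\|M^{[N]}-M\|_{op}^2+\|x_0^{[N]}-x_0\|^2+\sum_{j=1}^{d_N}\|M^{[N]}(g_j^N-g_j)\|^2.
$$
In particular, under Assumptions \ref{A1} and \ref{A2} they solve Problem (P2).
\end{theorem}

One estimate is needed for the proof.

\begin{lemma}\label{lemz}
The process $z=M^{[N]}(\hat x^{[N]}-\tilde y)$ satisfies $\|z\|_*^2\le C\varepsilon_N$.
\end{lemma}
\begin{proof}
By \eqref{y} and \eqref{xhat}, the drift of $\hat x^{[N]}-\tilde y$ is
$$
(a_tI+bM^{[N]})(\hat x_t^{[N]}-\tilde y_t)+b(M^{[N]}-M)\tilde y_t+\kappa(I-\Upsilon_N)K_t\tilde y_t.
$$
Applying $M^{[N]}$ removes the last term, by \eqref{step}. Hence $z_t=h_t+\int_0^t(a_sI+bM^{[N]})z_s\,ds$ with
$$
h_t=bM^{[N]}(M^{[N]}-M)\int_0^t\tilde y_s\,ds+M^{[N]}(x_0^{[N]}-x_0)+\sigma\sum_{j=1}^{d_N}M^{[N]}(g_j^N-g_j)W_t^j.
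$$
Since $\|M^{[N]}\|_{op}\le1$, $\|\tilde y\|_*\le C$ and $E[W_t^jW_t^k]=t\delta_{jk}$, the squared $\|\cdot\|_*$-norm of each of the three terms is at most $C$ times the corresponding term of $\varepsilon_N$. Now apply \eqref{gronwall}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Insert \eqref{uhat} into \eqref{gap}. The terms $p_t(0)\hat x_t^{[N]}$ cancel, and $\Upsilon_NK_t^{[N]}=K_t^{[N]}$, so
\begin{align*}
\frac1NJ^N_{soc}(\hat{\mathbf u})-\frac1N\inf_{\mathcal U_c}J^N_{soc}
&=\kappa\big\|K^{[N]}\hat x^{[N]}-\Upsilon_NK\tilde y\big\|_*^2\\
&=\kappa\big\|K^{[N]}(\hat x^{[N]}-\tilde y)+\Upsilon_N(K^{[N]}-K)\tilde y\big\|_*^2\\
&\le C\|z\|_*^2+C\|M^{[N]}-M\|_{op}^2\|\tilde y\|_*^2\le C\varepsilon_N.
\end{align*}
The first inequality uses \eqref{K} and \eqref{lip}, because $K_t^{[N]}-K_t=p_t(M^{[N]})-p_t(M)$. The second uses Lemma \ref{lemz} and $\|\tilde y\|_*\le C$. Finally, $\|M^{[N]}\|_{op}\le1$, so Assumptions \ref{A1} and \ref{A2} give $\varepsilon_N\to0$.
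\end{proof}

The factor $M^{[N]}$ in the last term of $\varepsilon_N$ allows a weaker assumption on the noise.

\begin{corollary}\label{cor}
Let Assumption \ref{A1} and the first limit in Assumption \ref{A2} hold. If $\frac1N\max_{j>d}\lambda_j^{Q_N}\to0$ (an empty maximum being $0$), then the strategies \eqref{uhat} solve Problem (P2).
\end{corollary}
\begin{proof}
The $g_j^N$ are orthogonal with $\|g_j^N\|^2=\lambda_j^{Q_N}/N$, and $M^{[N]}$ has Hilbert--Schmidt norm at most $1$. Hence $\sum_{j>d}\|M^{[N]}g_j^N\|^2\le\frac1N\max_{j>d}\lambda_j^{Q_N}$, and $\varepsilon_N\to0$.
\end{proof}

\begin{example}
Let $\rho_{ij}=\rho\in[0,1)$ for all $i\ne j$. Then $\lambda_1^{Q_N}=1+(N-1)\rho$ with $v_1^{Q_N}=N^{-1/2}(1,\dots,1)^T$, and the other eigenvalues equal $1-\rho$. So Assumption \ref{A2} fails for every fixed $d$. Take $d=1$ and let $g_1$ be the constant $\sqrt\rho$. Then
$$
\|g_1^N-g_1\|^2=\Big(\sqrt{\rho+\tfrac{1-\rho}N}-\sqrt\rho\Big)^2\le\frac1N,
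$$
and by the proof of Corollary \ref{cor} the last term of $\varepsilon_N$ is at most $2/N$. Under Assumption \ref{A1}, the strategies are therefore asymptotically social optimal. For independent noises ($\rho=0$), $\tilde y$ is deterministic and each agent observes only its own state.
\end{example}

\section{Conclusions}
\qquad We have proved the asymptotic optimality theorem of \cite{XGH}, under its original assumptions, from the finite dimensional It\^o formula, the spectral theorem and Gronwall's inequality. The argument also yields the centralized feedback and a quadratic bound on the optimality gap. As in \cite{XGH}, the agents are assumed to observe $W^1,\dots,W^d$. We do not treat the case of correlated noises in which these processes have to be estimated from an agent's own state.

\end{document}
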